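# A Distortion–Rate Law for the Statistical Query Cost of Finding Disease-Causative Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal hidden Markov model of Li et al. uses personal attributes and one terminal label to separate disease-causative hidden variables from the others. We determine what this separation costs for statistical query algorithms, in the worst case over label mechanisms. Suppose that $d$ of $n$ hidden coordinates are causative, that each takes $r$ values, and that all are revealed to the learner. If the attributes have $r^{Rd}$ possible histories, then for every dynamics some label mechanism forces cost $n^{(\delta(R)-o(1))d}$. Here $\delta$ is the Hamming distortion–rate function, and $n\to\infty$ before $d\to\infty$. When the attributes vary freely between visits and $R>0$, this exponent is attained for almost every age-dependent dynamics. It is also attained for almost every time-homogeneous dynamics if the attribute alphabet grows. For continuous hidden variables and finitely many histories, the lower bound rises to $(n/d)^d$. Finally, suppose that the label records irreversible onset at any visit. Then two visits and $O(n)$ queries suffice, provided the causative chains are stationary and reversible with positive entries and eigenvalues, and the hazard is below one.

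## 1. Introduction

An irreversible disease is best forecast before its damage is done. The available data are usually a few visits per patient and one diagnosis at the end. To forecast reliably in new populations, one wants to know which hidden features of the visits cause that diagnosis.

Theory for this task falls into two classes. The first asks whether the exact data distribution determines the causative features. In the Causal Hidden Markov Model (Causal-HMM) of Li, Wu, Sun and Wang [1], hidden variables propagate independently under personal attributes. Their theorem asserts identifiability once the attributes take $d_{\max}k+1$ sufficiently diverse values, where $d_{\max}$ is the largest block dimension and $k$ is the number of sufficient statistics per coordinate. The second class asks how much computation feature selection needs. Its results suggest that a little diversity makes the task easy [2, 3, 4].

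We show that no diversity condition on a modest number of attribute values can give a guarantee that is both efficient and valid for all label mechanisms, within the statistical query (SQ) model. The attribute histories act as a code for the causative state. The exponent of the cost equals, to within one, a linear-algebraic covering radius of this code. Our contributions are as follows.

- **Theoretically**, we prove a lower bound for every dynamics. With a fixed number of visits, polynomially many attribute values and state probabilities bounded away from one, a nearly noiseless label on $O(\log n)$ coordinates can force cost $n^{\Omega(\log n)}$.
- **Algorithmically**, we give a screening method that attains the optimal exponent to within one when the hidden variables are revealed and have full support.
- **Quantitatively**, we compute this exponent for almost every age-dependent dynamics, and for almost every homogeneous dynamics with a growing attribute alphabet. It follows the distortion–rate function.
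- **Methodologically**, we show that adding the arrow $y_{t-1}\to y_t$, which makes the disease irreversible, lowers the exponent from $d$ to at most $1$ for one population with stationary, reversible, positive definite dynamics.

## 2. Related Work

Identifiability from auxiliary variables or temporal structure is studied in [1, 5, 6]. In linear models with interventions, logarithmically many environments suffice [7]. Our results concern cost, and neither use nor contradict these theorems. Known hardness results for hidden Markov models [8, 9] and for invariant prediction [10] construct special dynamics or covariances. **In contrast**, our lower bound holds for any given dynamics.

The closest work is on learning functions of few coordinates. Joshi, Misiakiewicz and Srebro [11] characterize the SQ exponent of a given label mechanism under one product distribution. Arpe and Mossel [2] learn noiseless Boolean functions of $d$ coordinates from $m$ differently biased populations in time $n^{d/m+O(1)}$. Theorem 4.4 shows that this speed-up fails for SQ algorithms once the label may be random on an event of probability $e^{-\Omega(d)}$. Smoothed analysis [3, 4] fixes the label mechanism before drawing the population. We use the opposite order, as an identifiability theorem does: the dynamics is given, and the guarantee must cover all mechanisms. To our knowledge, the dependence of this worst-case exponent on the number of populations was not known. Learning from random walks [12, 13] uses labels at correlated points, whereas Theorem 5.2 uses one label per trajectory.

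Several tools are borrowed. Lemma A.1 adapts the SQ argument of [11, 14]. Rounding to a vertex of a polytope is as in [15]. Codes were used to study tangent spaces of Segre varieties in [16], which corresponds to radius one below. The greedy covering construction is classical [17], and Theorem 5.2 rests on reflection positivity [18].

## 3. Preliminaries

**Statistical Queries.** An SQ algorithm [19] submits functions of one record with values in $[-1,1]$. An oracle returns each mean with arbitrary error at most $\tau\in(0,1]$. The algorithm may be adaptive and randomized. With $Q$ queries, its *cost* is $Q/\tau^2$. The model covers training a network on bounded population gradients known to accuracy $\tau$. It does not cover every algorithm that reads individual samples.

**Hamming Balls.** For $r\ge2$, a ball of radius $j$ in $[r]^d$ has size
$$V(d,j)=\sum_{i\le j}\binom di(r-1)^i .$$
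Let $H_r(x)=x\log_r(r-1)-x\log_r x-(1-x)\log_r(1-x)$. For fixed $x\in[0,1-1/r]$, it is standard [17] that
$$r^{dH_r(x)-o(d)}\le V(d,\lfloor xd\rfloor)\le r^{dH_r(x)}. \tag{1}$$
The *distortion–rate function* $\delta(R)$ is the solution $x\in[0,1-1/r]$ of $H_r(x)=\max(0,1-R)$.

## 4. Methodology

**Problem Setup & Notations.** There are $T\ge1$ visits. The attribute history $B=(B_0,\dots,B_{T-1})$ takes $m$ values with positive probability. Given $B=b$, the trajectories $\mathbf h_i=(h_{0,i},\dots,h_{T,i})$, $i\in[n]$, are independent Markov chains on $[r]$. They have fixed initial laws and transition matrices $K_{i,t}(b_{t-1})$, which together we call the *dynamics*. We write $p_i^b$ for the law of $h_{T,i}$ given $B=b$.

The dynamics is *homogeneous* if $K_{i,t}$ does not depend on $t$. The unrestricted class is called *age-dependent*, since it amounts to including age among the attributes. "Almost every" refers to Lebesgue measure on the initial laws and transition matrices of the class.

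An unknown set $S$ of $d$ coordinates is causative. The label $y\in\{\pm1\}$ satisfies
$$\mathbb E[y\mid B,\mathbf h]=g(h_{T,S})$$
for a *link* $g:[r]^d\to[-1,1]$. This follows Eq. (2) of [1], with our $T$ as their last recorded visit. A coordinate is *relevant* if $g$ depends on it.

The learner knows the dynamics and the law of $B$, and queries the whole record $(B,\mathbf h,y)$. From this record it could simulate images produced by any fixed emission map, as well as a clinical block that the label ignores. Our lower bounds therefore also hold when only such observations are available. Our upper bounds need the revealed variables.

**Outline.** Section 4.1 defines the covering radius, Section 4.2 gives the learning method, and Section 4.3 gives the lower bound and the resulting law. All proofs are in the supplementary material.

### 4.1. Covering Radius of a Causal-HMM

Regard a product law $p=p_1\otimes\dots\otimes p_d$ as a vector in $(\mathbb R^r)^{\otimes d}$. Let $W_j(p)$ be the span of the tensors obtained by replacing at most $j$ factors of $p$ with arbitrary vectors. Let $Z\subset\mathbb R^r$ be the space of vectors with sum zero. Since $\mathbb R^r=\mathbb Rp_i\oplus Z$,
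$$W_j(p)=\bigoplus_{|U|\le j}\Big(Z^{\otimes U}\otimes\bigotimes_{i\notin U}p_i\Big),\qquad \dim W_j(p)=V(d,j). \tag{2}$$

**Definition 4.1 (Covering radius).** For a dynamics $\theta$ of $d$ coordinates, put $p^b=\bigotimes_i p_i^b$. The *covering radius* $\rho(\theta)$ is the least $j$ such that $\sum_b W_j(p^b)=(\mathbb R^r)^{\otimes d}$.

If $p$ is a point mass, then $W_j(p)$ is spanned by the point masses within Hamming distance $j$ of it. So for deterministic dynamics, $\rho$ is the usual covering radius of the set of reachable terminal states.

**Definition 4.2 (Cost exponent).** Fix $\theta$ and the law of $B$. The *cost exponent* $\alpha(\theta)$ is the infimum of all $a\ge0$ with the following property. For every link there is a constant $C$ such that, for every $n$ and every dynamics of $n$ coordinates, some SQ algorithm of cost at most $Cn^a$ outputs the relevant coordinates with probability at least $2/3$ whenever the causative $d$-tuple has dynamics $\theta$.

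### 4.2. Learning Method

Let $\theta$ be the causative dynamics and put $j=\min(d,\rho(\theta)+1)$. For every history $b$, every $U\subseteq[n]$ with $1\le|U|\le j$, and every $a\in[r]^U$, query
$$y\;\mathbf 1\{B=b\}\prod_{i\in U}\big(\mathbf 1\{h_{T,i}=a_i\}-p_i^b(a_i)\big). \tag{3}$$
Output the union of the sets $U$ for which some answer exceeds $\tau$ in absolute value.

**Proposition 4.3 (Screening).** Suppose that every $p_i^b$, $i\in S$, has full support. There is $\gamma>0$, depending only on $\theta$, $g$ and the law of $B$, such that for $\tau<\gamma/2$ these $O(n^j)$ queries return exactly the relevant coordinates.

### 4.3. Cost of Identifying Disease-Causative Features

**Theorem 4.4 (Lower bound).** Fix any dynamics of $n$ coordinates and any integer $\ell\ge1$ with
$$m\,V(d,\ell-1)<r^d .$$
There are links $g_S$, one for each $d$-set $S$, with the following properties.

1. Let $S$ be uniformly random. Consider an SQ algorithm that knows all the links and outputs an index $\hat\imath$ and a forecaster $f(B,\mathbf h)\in\{\pm1\}$. For a suitable oracle and every $\varepsilon>0$,
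$$\Pr[\hat\imath\in S]\le\frac dn+\frac Q{\tau^2}\Big(\frac dn\Big)^{\ell},\qquad \Pr\big[\,|\mathbb E\,yf|>\varepsilon\,\big]\le\Big(\frac Q{\tau^2}+\frac1{\varepsilon^2}\Big)\Big(\frac dn\Big)^{\ell}. \tag{4}$$
2. If $p_i^b(a)\le\pi$ for all $i,b,a$, then $y$ is a deterministic function of $h_{T,S}$ outside an event of probability at most $mV(d,\ell-1)\pi^d$.

**Corollary 4.5 (Learnable but expensive).** Fix $r$, $T$, $c>0$ and $\pi<1$. There is $d=\Theta(\log n)$ such that every dynamics with at most $n^c$ attribute values and with all $p_i^b(a)\le\pi$ admits links for which, with probability $1-o(1)$:

- exhaustive search on $\mathrm{poly}(n)$ records finds a forecaster with error $o(1)$;
- for random $S$ and a suitable oracle, an SQ algorithm of cost $n^{o(\log n)}$ fails to name a member of $S$, and its forecaster has error at least $1/2-o(1)$.

**Remark 1.** The attribute count in [1] is at most $nk+1$, which is within this range. No rank condition on the dynamics can exclude the hard links, because they exist for every dynamics.

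The next two theorems show that the counting behind Theorem 4.4 is essentially the only obstruction.

**Theorem 4.6 (Exponent).** Every $\theta$ satisfies $\alpha(\theta)\ge\rho(\theta)$. If all $p_i^b$ have full support, then also $\alpha(\theta)\le\min(d,\rho(\theta)+1)$.

**Theorem 4.7 (Number of visits).** Every dynamics satisfies
$$m\,V(d,\rho)\ge r^d. \tag{5}$$
Suppose now that each $B_t$ takes $q\ge2$ values and that all $m=q^T$ histories occur.

1. If $q^TV(d,j)\ge r^d\,d\ln r$, then almost every age-dependent dynamics has $\rho\le j$.
2. Let $D=\lceil d/T\rceil$. If some code of at most $q$ words in $[r]^D$ has covering radius at most $j$, then almost every homogeneous dynamics has $\rho\le Tj$.

**Remark 2.** An $r$-valued variable has $k=r-1$ sufficient statistics. Suppose $q\ge dk+1$, which is the count of [1] for the causative block. Then $q\ge d\ln r$, so the threshold is determined to within one visit. Namely, let $T_j$ be the least $T\ge1$ with $q^TV(d,j)\ge r^d$. No dynamics reaches $\rho\le j$ in fewer than $T_j$ visits, and almost every age-dependent dynamics reaches it in $T_j+1$.

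**Corollary 4.8 (Distortion–rate law).** Fix $r$, and let $d\to\infty$ with $(\log_r m)/d\to R\in[0,\infty)$. Every sequence of dynamics has $\liminf\alpha/d\ge\delta(R)$. If $R>0$ and all $m=q^T$ histories occur, then
$$\alpha(\theta)=\big(\delta(R)+o(1)\big)\,d$$
for almost every age-dependent dynamics. The same holds for almost every homogeneous dynamics if also $q\to\infty$.

Exhaustive search has exponent $d$. With $e^{o(d)}$ histories, the exponent is still at least $(1-1/r-o(1))d$. Reaching exponent $o(d)$ requires at least $(1-o(1))\,d\log r/\log q$ visits.

## 5. Examples and Analysis

### 5.1. Quantitative Results

Take $d=23$ binary causative coordinates. The table gives the exact covering radius for almost every age-dependent dynamics. No dynamics has a smaller one.

| Design | Histories | $\rho$ | Code attaining it |
|---|---|---|---|
| One population, any $T$ | $1$ | $23$ | one word |
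| One fixed binary attribute, any $T$ | $2$ | $11$ | repetition code |
| Binary exposure varying over 12 visits | $2^{12}$ | $3$ | Golay code |
| Binary exposure varying over 23 visits | $2^{23}$ | $0$ | whole cube |

The lower bounds are (5). For the upper bounds, apply Lemma D.1 to a deterministic dynamics that produces the listed code. In the second row, every coordinate copies the attribute. In the last two rows, start from zero and let visit $t$ add $B_{t-1}$ times the $t$-th row of a generator matrix, modulo 2.

### 5.2. Ablation Study

**Continuous Hidden Variables.** The prior in [1] is Gaussian. For such variables, no finite number of histories lowers the exponent.

**Theorem 5.1.** Let the chains be real-valued, with $m<\infty$ and every $p_i^b$ atomless. There are functions $\varphi_i:\mathbb R\to\{\pm1\}$ such that the noiseless labels $y=\prod_{i\in S}\varphi_i(h_{T,i})$ satisfy (4) with $\ell=d$.

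Suppose also that one can sample the chains and evaluate the $\varphi_i$. Then a sample of $d$-sparse parity with noise can be converted into a record of this model, with the same support and label noise, using $2n$ simulated trajectories in expectation.

The second statement transfers the conjectured hardness of sparse parity with noise to algorithms outside the SQ model.

**Irreversible Onset.** So far the label has depended on the last visit only. Suppose instead that a healthy patient stays healthy at visit $t$ with probability $w(h_{t,S})$, where $w:[r]^d\to(0,1]$, and that an ill patient stays ill. Only the final status is recorded, so
$$\Pr[y=-1\mid\mathbf h]=\prod_{t=1}^Tw(h_{t,S}). \tag{6}$$

**Theorem 5.2.** Let $m=1$ and $T\ge2$. Suppose that each causative chain is homogeneous, stationary and reversible, with transition probabilities at least $\kappa>0$ and eigenvalues at least $\lambda>0$. Under (6), $nr^2$ non-adaptive queries return exactly the coordinates on which $w$ depends, whenever
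$$\tau<\tfrac18\,\kappa^T\lambda^{2d}(\min w)^{T-2}\Delta .$$
Here $\Delta>0$ is the minimum, over those coordinates $i$, of $\max_{a,a'}\mathbb E\big[w(s^{i\to a})-w(s^{i\to a'})\big]^2$. The state $s$ is stationary, and $s^{i\to a}$ is $s$ with coordinate $i$ set to $a$. For constant $w$, put $\Delta=1$.

**Remark 3.** Every irreducible reversible continuous-time chain, observed in equilibrium at equal intervals, meets these conditions. For the same dynamics, a label that depends only on the last visit has $\alpha=d$, by (5) and Theorem 4.6.

**Remark 4.** Persistence of the hidden variables is needed. Let them be uniform signs, independent over time, and take $w(s)=2^{-1/T}+(1-2^{-1/T})\prod_is_i$. Given any $d-1$ trajectories, the label is a fair coin. Lemma A.1 then gives (4) with $\ell=d$.

## 6. Conclusion and Future Work

With revealed finite-state hidden variables of full support, the worst-case SQ exponent of a Causal-HMM equals its covering radius to within one. Attributes reduce the exponent to $o(d)$ only if they have nearly as many histories, on the exponential scale, as there are causative states. An irreversible label removes this cost under the conditions of Theorem 5.2.

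The hard links are worst-case, and we make no claim about any particular disease. Two questions remain open. We do not know whether homogeneous dynamics attain $\delta(R)$ when $q$ is fixed. We also do not know the exponent of the onset model for non-reversible chains.

## References

[1] J. Li, B. Wu, X. Sun, Y. Wang. Causal hidden Markov model for time series disease forecasting. CVPR, 2021.

[2] J. Arpe, E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.

[3] A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.

[4] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.

[5] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS, 2020.

[6] S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity. arXiv:2401.04890, 2024.

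[7] I. Lee, T. Jin, B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[8] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. Ann. Appl. Probab., 2006.

[9] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.

[10] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. Preprint, 2025.

[11] N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

[12] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. J. Comput. Syst. Sci., 2005.

[13] E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237, 2026.

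[14] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[15] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.

[16] M. V. Catalisano, A. V. Geramita, A. Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. Linear Algebra Appl., 2002.

[17] G. Cohen, I. Honkala, S. Litsyn, A. Lobstein. *Covering Codes*. North-Holland, 1997.

[18] J. Fröhlich, R. Israel, E. Lieb, B. Simon. Phase transitions and reflection positivity I. Commun. Math. Phys., 1978.

[19] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[20] A. Lyapunov. Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR, 1940.

## Supplementary Material

### A. Proofs of Theorem 4.4 and Corollary 4.5

The following lemma allows arbitrary state spaces.

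**Lemma A.1.** Let $\mathbf h_1,\dots,\mathbf h_n$ be independent given $B$. Let $S$ be a random set with $\Pr[U\subseteq S]\le(d/n)^{|U|}$ for all $U$. For each value of $S$, suppose that $\mathbb E[y\mid B,\mathbf h]=G_S$ is a function of $\mathbf h_S$ with
$$\mathbb E[G_S\mid B,\mathbf h_U]=0\quad\text{for all }|U|<\ell. \tag{7}$$
Then (4) holds for every SQ algorithm and a suitable oracle.

*Proof.* Let $\psi(B,\mathbf h)$ take values in $[-1,1]$. Its Hoeffding components are
$$\psi_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\mathbb E[\psi\mid B,\mathbf h_{U'}].$$
They sum to $\psi$. By conditional independence, components with different index sets are orthogonal. The $U$-component of $G_S$ vanishes unless $U\subseteq S$ and $|U|\ge\ell$. Since $|G_S|\le1$, Cauchy–Schwarz gives
$$(\mathbb E\,\psi G_S)^2\le\sum_{U\subseteq S,\ |U|\ge\ell}\mathbb E\,\psi_U^2 .$$
The average of the right side over $S$ is at most $(d/n)^\ell$. By Markov's inequality, for every $x>0$,
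$$\Pr_S\big[\,|\mathbb E\,\psi G_S|>x\,\big]\le x^{-2}(d/n)^\ell. \tag{8}$$

Every query has the form $\psi_0(B,\mathbf h)+y\,\psi(B,\mathbf h)$ with $|\psi|\le1$. Its mean is $\mathbb E\psi_0+\mathbb E\,\psi G_S$. Let the oracle answer $\mathbb E\psi_0$ whenever this is within $\tau$ of the mean, and answer exactly otherwise.

Fix the algorithm's random seed, and consider the reference run in which every answer is $\mathbb E\psi_0$. This run does not depend on $S$. By (8), the actual run differs from it with probability at most $Q\tau^{-2}(d/n)^\ell$. The reference index lies in $S$ with probability at most $d/n$. The reference forecaster obeys (8) with $x=\varepsilon$. Adding these probabilities and averaging over the seed gives (4). ∎

*Proof of Theorem 4.4.* Fix $S$, and put $W=\sum_bW_{\ell-1}\big(\bigotimes_{i\in S}p_i^b\big)$. By (2), $\dim W\le mV(d,\ell-1)$. Let $g_S$ be a vertex of the nonempty polytope
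$$\{g\in[-1,1]^{[r]^d}:\ g\perp W\}.$$

For $|U|<\ell$, the conditional law of $h_{T,S}$ given $B=b$ and $\mathbf h_U$ is a product. Its factors are point masses on $U\cap S$ and $p_i^b$ elsewhere. It therefore lies in $W$, which gives (7). A uniform $d$-set contains $U$ with probability at most $(d/n)^{|U|}$. Lemma A.1 now proves part 1.

Suppose that $|g_S|<1$ at more than $\dim W$ states. Then some nonzero vector supported on those states is orthogonal to $W$. Small multiples of it can be both added to and subtracted from $g_S$ within the polytope, so $g_S$ is not a vertex. Hence the label is random at no more than $mV(d,\ell-1)$ states. Each has probability at most $\pi^d$, which proves part 2. ∎

*Proof of Corollary 4.5.* Choose $x\in(0,1-1/r)$ with $r^{H_r(x)}\le\pi^{-1/2}$. Put
$$d=\Big\lceil\frac{2(cT+1)\ln n}{\ln(1/\pi)}\Big\rceil,\qquad \ell=\lfloor xd\rfloor+1 .$$
By (1), $mV(d,\ell-1)\pi^d\le n^{cT}\pi^{d/2}\le1/n$. Since $\pi\ge1/r$, Theorem 4.4 applies. We have $(n/d)^\ell=n^{\Omega(\log n)}$, so (4) with $\varepsilon=1/n$ gives the second claim.

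By part 2 of that theorem, some Boolean function of $d$ coordinates of $h_T$ has error at most $1/n$. There are at most $n^d2^{r^d}$ such functions, and $r^d=\mathrm{poly}(n)$. By Hoeffding's inequality and a union bound, minimizing the empirical error over them on $\mathrm{poly}(n)$ records gives the first claim. ∎

### B. Proof of Proposition 4.3

If $U$ contains a coordinate that is not relevant, the corresponding factor in (3) is centered and independent of everything else in (3), given $B$. The query then has mean zero, and its answer is at most $\tau$ in absolute value. So only relevant coordinates are returned.

Let $e_a$ denote the point mass at $a$. For $U\subseteq S$, the mean of (3) is
$$\Pr[B=b]\;\Big\langle g,\ \bigotimes_{i\in U}p_i^b(a_i)\,(e_{a_i}-p_i^b)\otimes\bigotimes_{i\in S\setminus U}p_i^b\Big\rangle. \tag{9}$$
Let $\gamma$ be the least nonzero absolute value among these finitely many numbers, or $1$ if all vanish. If $\tau<\gamma/2$, every query with nonzero mean is detected.

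Let $i$ be relevant. Choose $a,a'$ such that $g'(s)=g(s^{i\to a})-g(s^{i\to a'})$ is not identically zero. By Definition 4.1 and (2), $g'$ has nonzero inner product with some tensor
$$\bigotimes_{l\in U}z_l\otimes\bigotimes_{l\in S\setminus U}p_l^b,\qquad z_l\in Z,\quad|U|\le\rho .$$
Since $g'$ does not depend on $s_i$, we have $i\notin U$. Replace the factor $p_i^b$ by $e_a-e_{a'}\in Z$. The resulting tensor has the same nonzero inner product with $g$.

By full support, the vectors $p_l^b(c)(e_c-p_l^b)$, $c\in[r]$, span $Z$. So (9) is nonzero for some query on $U\cup\{i\}$. This set has size at most $\min(d,\rho+1)$, and therefore $i$ is returned. ∎

### C. Proof of Theorem 4.6

The upper bound is Proposition 4.3. For the lower bound, assume $\rho\ge1$. Choose a nonzero link $g$ orthogonal to $\sum_bW_{\rho-1}(p^b)$. It has mean zero under each $p^b$, so it is not constant and has a relevant coordinate.

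Let $n=dN$, and take $N$ conditionally independent copies of each of the $d$ chains. Form $S$ by choosing one copy of each chain uniformly and independently. Then $S$ has dynamics $\theta$, and $\Pr[U\subseteq S]\le N^{-|U|}$. As in Section A, (7) holds with $\ell=\rho$.

A successful algorithm names a member of $S$ with probability at least $2/3$. By Lemma A.1, for $N\ge3$ its cost is at least $(n/d)^\rho/3$. ∎

### D. Proofs of Theorem 4.7 and Corollary 4.8

Inequality (5) follows from (2) by comparing dimensions.

**Lemma D.1.** Fix the set of histories and either class of dynamics. If one dynamics in the class has $\rho\le j$, then almost every dynamics in the class does.

*Proof.* Form a matrix whose columns are the tensors $p^b$ with at most $j$ factors replaced by point masses. Its entries are polynomials in the parameters, and $\rho\le j$ holds exactly when it has rank $r^d$. By assumption, some minor of this size is nonzero at one point of the parameter polytope. That minor is a nonzero polynomial on the affine hull of the polytope, so it vanishes only on a null set. ∎

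*Proof of part 1.* Identify $[r]$ with $\mathbb Z_r$, and consider the deterministic dynamics
$$h_0=0,\qquad h_t=h_{t-1}+a_t(B_{t-1}),\qquad a_t(b)\in\mathbb Z_r^d .$$
Let $A_t$ be the set of points within distance $j$ of a possible value of $h_t$. Let $u_t$ be the fraction of points outside $A_t$. Then $u_0=1-V(d,j)/r^d$ and $A_t=\bigcup_{b\in[q]}(A_{t-1}+a_t(b))$.

If the $q$ shifts $a_t(b)$ are independent and uniform, each point lies outside $A_t$ with probability $u_{t-1}^q$. So some choice of shifts gives $u_t\le u_{t-1}^q$. Making such a choice at every visit yields
$$u_T\le u_0^{\,q^T}<\exp\big(-q^TV(d,j)/r^d\big)\le r^{-d}.$$
Hence $u_T=0$, and this dynamics has $\rho\le j$. Lemma D.1 completes the proof. ∎

*Proof of part 2.* A homogeneous chain cannot use a different shift at each visit. We instead add one block of memoryless coordinates at a time, and use Lemma D.1 to give that block memory before adding the next.

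List the code as $c(1),\dots,c(q)$, with repetitions if needed. The *memoryless block* consists of $D$ coordinates that jump to $c(b)$ under attribute value $b$, whatever their current state. We prove by induction on $t$ that almost every homogeneous dynamics of $tD$ coordinates has $\rho\le tj$ after $t$ visits. For $t=1$, use the memoryless block and Lemma D.1.

Assume the claim for $t$. Almost every stochastic matrix is invertible. We may therefore fix a dynamics of $tD$ coordinates that satisfies the claim and has all $K_i(b)$ invertible. Write $p^u$, $u\in[q]^t$, for its laws after $t$ visits, and let $K(b)=\bigotimes_iK_i(b)$ act on the right. Since each $K_i(b)$ maps $\mathbb R^r$ onto itself,
$$W_{tj}\big(p^uK(b)\big)=W_{tj}(p^u)\,K(b).$$
Consequently, for each fixed $b\in[q]$,
$$\sum_uW_{tj}\big(p^uK(b)\big)=(\mathbb R^r)^{\otimes tD}. \tag{10}$$

Append a memoryless block. The enlarged dynamics is homogeneous, and its law after the history $(u,b)$ is $p^uK(b)\otimes e_{c(b)}$. Moreover,
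$$W_{(t+1)j}\big(p^uK(b)\otimes e_{c(b)}\big)\supseteq W_{tj}\big(p^uK(b)\big)\otimes W_j\big(e_{c(b)}\big).$$
By (10), summing the right side over $u$ gives $(\mathbb R^r)^{\otimes tD}\otimes W_j(e_{c(b)})$. Summing next over $b$ gives the whole space, because the code has covering radius at most $j$. Lemma D.1 gives the claim for $t+1$.

Finally, take $t=T$ and sum out $TD-d$ coordinates. This map is onto, and it sends each $W_{Tj}(p)$ into the corresponding space for the marginal of $p$. So some homogeneous dynamics of $d$ coordinates has $\rho\le Tj$, and hence almost every one does. ∎

*Proof of Corollary 4.8.* Almost every dynamics has full support, so by Theorem 4.6 it suffices to bound $\rho$.

If $0\le x<\delta(R)$, then $R+H_r(x)<1$. By (1) and (5), $\rho>xd$ for large $d$.

Now let $R>0$ and $\delta(R)<x<1-1/r$, so that $R+H_r(x)>1$. By (1), part 1 of Theorem 4.7 applies with $j=\lfloor xd\rfloor$ for large $d$. This settles the age-dependent case.

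If $q\to\infty$, then $d/T\to\infty$, $D\sim d/T$ and $(\log_rq)/D\to R$. The construction in part 1, with one visit and $D$ coordinates, eventually gives a code of at most $q$ words with covering radius at most $xD$. Part 2 then gives $\rho\le xTD=(x+o(1))d$. Let $x$ decrease to $\delta(R)$. ∎

### E. Proof of Theorem 5.1

Lyapunov's theorem [20] states that a finite atomless measure with values in $\mathbb R^m$ has convex range. Apply it to $(p_i^b)_b$. It gives a set of probability $1/2$ under every $p_i^b$. Let $\varphi_i$ equal $1$ on this set and $-1$ elsewhere.

Given any history, the signs $\varphi_i(h_{T,i})$ are independent and uniform. Their product over $S$ therefore satisfies (7) with $\ell=d$, and Lemma A.1 applies.

A sample of sparse parity with noise is a pair $(\sigma,y)$. Here $\sigma$ is uniform on $\{\pm1\}^n$, and $y$ is $\prod_{i\in S}\sigma_i$ flipped independently with a fixed probability. Draw $B$ independently. For each $i$, simulate trajectories given $B$ until $\varphi_i(h_{T,i})=\sigma_i$, which takes two trials in expectation. Since $\sigma$ has the same law as the signs given $B$, the pair $(B,\mathbf h)$ has the model's law. The label $y$ is $\prod_{i\in S}\varphi_i(h_{T,i})$ with the same independent noise. ∎

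### F. Proof of Theorem 5.2

Fix $c\in[r]$ and put $j=\lfloor T/2\rfloor$. For $a,a'\in[r]$, define a path of length $T$ by
$$\omega_{aa'}=\begin{cases}(c^{j-1},a,a',c^{j-1})&T\text{ even},\\ (c^{j-1},a,c,a',c^{j-1})&T\text{ odd},\end{cases}$$
where $c^{j-1}$ denotes $j-1$ repetitions of $c$. Let $E_{i,aa'}$ be the event $(h_{1,i},\dots,h_{T,i})=\omega_{aa'}$. For all $i,a,a'$, query
$$\mathbf 1\{y=-1\}\,\big(\mathbf 1_{E_{i,aa'}}-\Pr[E_{i,aa'}]\big).$$
Return $i$ if one of its answers exceeds $\tau$ in absolute value. If $w$ does not depend on coordinate $i$, then $y$ is independent of $\mathbf h_i$. All its queries have mean zero, so $i$ is not returned.

Suppose that $w$ depends on $i$. The other causative coordinates form a stationary chain with law $\mu$ and transition operator $K$. This operator is self-adjoint on $L^2(\mu)$, with eigenvalues at least $\lambda^{d-1}$. Let $M_a$ be multiplication by $w(s^{i\to a})$. The probability of $y=-1$, given that coordinate $i$ follows the path $\omega$, is
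$$\big\langle 1,\ M_{\omega_1}KM_{\omega_2}\cdots KM_{\omega_T}1\big\rangle_\mu .$$

Put $u=(KM_c)^{j-1}1$. Let $L=K$ for even $T$, and $L=KM_cK$ for odd $T$. The adjoint of $(M_cK)^{j-1}$ is $(KM_c)^{j-1}$, so
$$F(a,a'):=\Pr[y=-1\mid E_{i,aa'}]=\langle M_au,\ LM_{a'}u\rangle_\mu .$$
With $\xi=(M_a-M_{a'})u$, it follows that
$$F(a,a)+F(a',a')-F(a,a')-F(a',a)=\langle\xi,L\xi\rangle_\mu. \tag{11}$$

Write $w_0=\min w$. Then $u\ge w_0^{j-1}$ pointwise. The eigenvalues of $L$ are at least $\lambda^{2d}$ for even $T$, and at least $w_0\lambda^{2d}$ for odd $T$. For the maximizing pair $a,a'$ in the definition of $\Delta$, the right side of (11) is therefore at least
$$\Gamma=\lambda^{2d}w_0^{T-2}\Delta .$$

Hence one of the four values of $F$ in (11) differs from $\Pr[y=-1]$ by at least $\Gamma/4$. Stationary probabilities are at least $\kappa$, so the corresponding path has probability at least $\kappa^T$. Its query has mean of absolute value at least $\kappa^T\Gamma/4>2\tau$, and $i$ is returned. ∎
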